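\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\ad}[1]{\langle #1\rangle}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\eop}{\hfill$\Box$}

\title{A Nearly Quadratic Black-Box Lower Bound for B\"uchi Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
Repeated attractor computations solve a B\"uchi game with $n$ states and
$m$ edges in time $O(n\cdot m)$, and on sparse graphs only logarithmic
savings are known. These algorithms can be phrased so that they use a
state only through its successor list and one test: can player~1 force
the next state into a given set? We study the model in which the graph is
known and the test of each state is a black box, an arbitrary monotone
function of its successors. There $O(m)$ queries solve a reachability
game and $O(n\cdot m)$ queries solve a B\"uchi game. We prove that the
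second bound is nearly optimal, even for randomized algorithms.
First, for every $\varepsilon>0$, deciding the winner takes
$n^{2-\varepsilon}$ queries on graphs of outdegree
$(\log n)^{O(1/\varepsilon)}$. Second, it takes $m^{2-o(1)}$ queries on
graphs of outdegree $n^{o(1)}$. The bounds are unconditional, but they
concern the black-box model only. They exclude a truly subquadratic
algorithm built from such tests, and leave open whether one exists for
explicitly given games.
\end{abstract}

\section{Introduction}

Can B\"uchi games on sparse graphs be solved in truly subquadratic time?
In a B\"uchi game two players move a token along the edges of a directed
graph with $n$ states and $m$ edges, and player~1 wins if the token visits
a given set $B$ infinitely often. The classical algorithm~\cite{Thomas97}
computes, in linear time, the states from which player~1 can force a visit
to $B$. It discards the states of $B$ that cannot force another visit, and
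starts again. With $b=|B|$ this takes time $O(b\cdot m)$. An iteration may
search the whole graph only to discard a few states, so it is natural to
look for these states locally.

Chatterjee, Jurdzi\'nski and Henzinger~\cite{CJH03} did so with short
forward searches, and obtained time $O(n^2/\log n)$ for constant
outdegree. Chatterjee, Henzinger and Piterman~\cite{CHP08} gave the bound
$O(n\cdot m\cdot\log\delta/\log n)$ for outdegree $\delta$, and also an
algorithm that searches from the complement of $B$. The $O(n^2)$ algorithm
of Chatterjee and Henzinger~\cite{CH12} is optimal for dense graphs but is
still quadratic for sparse ones.

Little has been published on lower bounds. Generalized B\"uchi games have
conditional lower bounds~\cite{CDHL16}. For plain B\"uchi games both
answers have certificates that are checked in linear time~\cite{Jur00},
which is an obstacle to deterministic reductions from the strong
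exponential time hypothesis~\cite{CGIMPS16}. The lower bounds
of~\cite{CDHL18} on symbolic steps are linear. The closest result is due to
Parys~\cite{Parys13}. In the black-box model of~\cite{LBCJM94}, he showed
that two alternating fixpoints of a monotone function on $n$ bits need
$\Omega(n^2/\log n)$ evaluations of the function; see~\cite{JC26} for a
recent upper bound. In that model every bit may depend on all others, so
the dependency graph has $n^2$ edges. The bound is thus not superlinear in
the size of the graph, and it does not address local search.

In this paper the graph is sparse and known, and only the behaviour of the
individual states is a black box. Each state $s$ has a monotone
\emph{rule}, which says for a set $X$ of successors whether player~1 can
force the token from $s$ into $X$. The rules of ordinary games are
disjunctions and conjunctions. We allow all monotone rules and count how
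often an algorithm evaluates one, as is usual for generic fixpoint
solvers~\cite{FS99}. Attractors, the forward searches
of~\cite{CJH03,CHP08}, and the lifting of progress measures~\cite{Jur00}
can all be carried out in this model. In Section~3 we check that the
classical algorithm makes at most $(b+1)\cdot m$ queries.

In Sections~4 and~5 we prove a nearly matching lower bound. For large $n$,
outdegree $(\log n)^3\le\delta\le n^{1/3}$, and $\delta^2\le b\le n$,
every randomized algorithm in this model needs
\[
b\cdot n^{1-4\log\log n/\log\delta}\,/\,\delta^5
\]
queries to decide the winner from one given state
(Theorem~\ref{thm:main}). This gives $n^{2-\varepsilon}$ for
polylogarithmic outdegree, and $m^{2-o(1)}$ for outdegree $n^{o(1)}$. So
the black-box complexity of sparse B\"uchi games has exponent exactly~2,
although either answer can be verified with $n$ queries. In particular, no
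combination of forward searches, backward searches, rankings and sampling
gives a polynomial saving, as long as it remains valid for monotone rules
at a cost polynomial in the outdegree. We do not obtain a time lower bound
for explicitly given games.

The proof plants many small winning regions for both players in one
shared network. Finding any one of them takes a search of nearly linear
length, and a query advances only one of the searches. The regions are
hidden as small exceptions to majority rules. Hiding a random set in a
symmetric function is a standard device in oracle lower bounds (see,
e.g.,~\cite{SF11}), and our networks are variants of the butterfly. What
is new is the way in which the alternation of the two fixpoints lets
nearly $n$ such searches coexist on $n$ states.

\section{Definitions}

We define game graphs with rules, their B\"uchi games, and the query
model. Logarithms are to base~2, and $[k]=\set{1,\ldots,k}$.

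\medskip\noindent{\bf Game graphs with rules.}
Let $(S,E)$ be a finite directed graph in which every state $s$ has a
non-empty set $E(s)$ of successors. Its \emph{outdegree} is
$\max_s|E(s)|$. A \emph{rule} for $s$ is a monotone function
$f_s:2^{E(s)}\to\set{0,1}$ with $f_s(\emptyset)=0$ and $f_s(E(s))=1$. It
\emph{accepts} $X$ if $f_s(X)=1$. A \emph{game} $G$ consists of such a
graph, a rule for each state, and a set $B\subseteq S$ of \emph{B\"uchi
states}. We often give a rule as a positive Boolean formula over states;
the successors are then the states that occur in the formula.

\smallskip\noindent{\em Plays and winning sets.}
When the token is on $s$, player~1 offers a set $X$ accepted by $f_s$, and
player~2 moves the token to a state of $X$. Player~1 wins the resulting
infinite play if it visits $B$ infinitely often. We write $W_1$ for the
set of states from which player~1 has a strategy that wins every play.
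An ordinary player~1 state has the rule that accepts all non-empty sets,
and an ordinary player~2 state has the rule that accepts only $E(s)$.
Since the winner of a play does not depend on its first state,
\begin{equation}\label{eq:step}
s\in W_1 \quad\text{iff}\quad f_s(E(s)\cap W_1)=1 .
\end{equation}

\smallskip\noindent{\em Queries.}
An algorithm is given $(S,E)$, the set $B$, and a start state $s_0$, and
must decide whether $s_0\in W_1$. It accesses the rules by \emph{queries}:
the query $(s,X)$ returns $f_s(X)$. All other computation is free. A
randomized algorithm may err with probability at most $1/3$ on each input.
We count queries in the worst case.

\smallskip\noindent{\em Rankings.}
We identify winners by the following form of progress
measures~\cite{Jur00}.

\begin{proposition}\label{prop:rank}
Let $U\subseteq S$, and let each state of $U$ have a rank in a totally
ordered set.
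\begin{enumerate}
\item Suppose that for every $s\in U$ the rule $f_s$ accepts a subset of
$U$, and that for $s\notin B$ this subset consists of states of smaller
rank than $s$. Then $U\subseteq W_1$.
\item Suppose that for every $s\in U$, every set accepted by $f_s$
contains a state of $U$ whose rank is at most that of $s$, and strictly
smaller if $s\in B$. Then $U\cap W_1=\emptyset$.
\end{enumerate}
\end{proposition}
\begin{proof}
In the first case player~1 offers the given subsets. The play stays in
$U$ and the rank drops at every state outside $B$, so $B$ is visited
infinitely often. In the second case player~2 picks the given states. The
rank never rises and drops at every visit to $B$, so there are only
finitely many visits. \eop
\end{proof}

By monotonicity, either hypothesis is checked with one query per state.

\section{The Classical Algorithm with Queries}

In this section we record that the classical algorithm keeps its bound
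when the rules are black boxes.

\medskip\noindent{\bf Informal description.}
Iteration $i$ of Algorithm~\ref{alg:classical} computes the set $R_i$ of
states from which player~1 can force the token into the current target
$B_i$ in one or more steps. The B\"uchi states outside $R_i$ are then
dropped from the target.

\begin{algorithm}[t]
\caption{\bf Classical algorithm for games with rules}
\label{alg:classical}
\begin{tabbing}
aa \= aaa \= aaa \= \kill
\> 1. $B_0:=B$\\
\> 2. {\bf for} $i=0,1,2,\ldots$ {\bf do}\\
\>\> 2.1 $R_i:=$ the least set $R$ that contains every $s$ with
      $f_s(E(s)\cap(R\cup B_i))=1$\\
\>\> 2.2 $B_{i+1}:=B\cap R_i$\\
\>\> 2.3 {\bf if} $B_{i+1}=B_i$ {\bf then return} $R_i$
\end{tabbing}
\end{algorithm}

\begin{theorem}[Classical bound]\label{thm:classical}
Algorithm~\ref{alg:classical} returns $W_1$, and can be implemented with
at most $(|B|+1)\cdot|E|$ queries.
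\end{theorem}
\begin{proof}
By monotonicity the sets $B_i$ and $R_i$ decrease, so there are at most
$|B|+1$ iterations. In step~2.1 we build $R\cup B_i$ one state at a time.
After each insertion we query the predecessors of the inserted state. This
takes at most $|E|$ queries.

Let $R$ be the output. Give its B\"uchi states rank~0, and rank its other
states $1,2,\ldots$ in the order of their insertion in the last iteration.
Proposition~\ref{prop:rank}(1) yields $R\subseteq W_1$.

For $s\notin R$ let $j(s)$ be the least $j$ with $s\notin R_j$. Every set
accepted by $f_s$ contains a state $s'\notin R_{j(s)}\cup B_{j(s)}$. Then
$j(s')\le j(s)$, and the inequality is strict if $s'\in B$. Give $s$ the
rank $j(s)+1/2$ if $s\in B$, and $j(s)$ otherwise.
Proposition~\ref{prop:rank}(2) now applies to $S\setminus R$. \eop
\end{proof}

\begin{remark}
One execution of step~2.1 solves a reachability game. The proof also shows
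that the rankings of Proposition~\ref{prop:rank} always exist, so either
answer can be verified with $n$ queries. The other usual operations
translate into queries as well. Player~2 can force the token from $s$ into
$X$ iff $f_s(E(s)\setminus X)=0$, which gives player~2 attractors and the
tests for closed sets used in~\cite{CHP08}. To lift a progress measure at
$s$, one finds the least rank such that the successors up to that rank are
accepted, using at most $|E(s)|$ queries.
\end{remark}

\section{A Hard Family of B\"uchi Games}

We now construct the games and determine their winner. All games of the
family have the same graph, B\"uchi states and start state. They differ
only in some of the rules.

\subsection{The construction}

\noindent{\bf Notation.}
Fix positive integers $h,d,w,\delta,r$ with
\begin{equation}\label{eq:param}
w\ge 2,\qquad \delta\ge 9wd^2,\qquad r\le\min\set{w^h,2^d}.
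\end{equation}
The numbers $0,\ldots,r-1$ are called \emph{stations}. For $0\le i\le h$,
a \emph{block of level $i$} is a maximal set of stations $t$ with the same
value of $\lfloor t/w^i\rfloor$, and $u_i(t)$ is the one that contains
$t$. The blocks of level~0 are singletons, and there is one block of
level~$h$. A block of level $i\ge1$ is the union of at most $w$ blocks of
level $i-1$, its \emph{children}. They are intervals, and we order them
from left to right.

A \emph{node of level $i$} is a pair $(u,\lambda)$ of a block $u$ of level
$i$ and a string $\lambda\in[\delta]^i$. The nodes of level~0 correspond
to the stations, and we write them simply as $t$.

There are two kinds of labels. The set of \emph{data labels} is
$D=[d]\times\set{0,1}$. The \emph{word} of station $t$ is
$y_t=\set{(j,t_j)\mid j\in[d]}$, where $t_1\cdots t_d$ is $t$ in binary.
The words are distinct subsets of $D$ of size $d$. The \emph{address
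labels of level $i$} are the pairs $\ad{k,c}$ with $i<k\le h$ and
$c\in[\delta]$.

\medskip\noindent{\bf Secrets.}
The \emph{secret} of station $t$ consists of a bit $\beta_t$ and of sets
$A_{t,1},\ldots,A_{t,h}$ and $Z_{t,1},\ldots,Z_{t,h}$, each a $d$-element
subset of $[\delta]$. The \emph{boxes} of $t$ at level $i$ are
\[
A_t^i=A_{t,1}\times\cdots\times A_{t,i}
\qquad\text{and}\qquad
Z_t^i=Z_{t,1}\times\cdots\times Z_{t,i}.
\]
At level~0 both consist of the empty string. The secrets are
\emph{compatible} if, for every $i\ge1$ and every block $u$ of level $i$,
the $2|u|$ boxes $A_t^i,Z_t^i$ with $t\in u$ are pairwise disjoint. Every
compatible choice of secrets defines one game.

\begin{lemma}\label{lem:compat}
Let compatible secrets be given for some stations other than $t$. Choose
the $2h$ sets of $t$ independently and uniformly. With probability at
least $1/2$ the secrets remain compatible. In particular, compatible
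secrets exist.
\end{lemma}
\begin{proof}
A random box of level $i$ contains a given string with probability
$(d/\delta)^i$. So it meets a given box with probability at most
$(d^2/\delta)^i$. At level $i$ at most $1+4(w^i-1)\le4w^i$ new pairs of
boxes must be disjoint. The probability of failure is therefore at most
$4\sum_{i\ge1}(wd^2/\delta)^i\le4\sum_{i\ge1}9^{-i}=1/2$. \eop
\end{proof}

\medskip\noindent{\bf Informal description of the games.}
Think of a state as being on if player~1 wins from it. There is one
\emph{leaf} for each string in $[\delta]^h$. A network of $p$-states
carries the word of each station to those leaves whose addresses are
switched on among the B\"uchi states of the station. A leaf is on if it
receives more than $d$ labels. As an exception, the leaves in $A_t^h$ are
already on if they receive $y_t$.

A network of majority states leads from the leaves back to the stations.
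It has two exceptions for each station $t$. The leaves in $A_t^h$ suffice
to switch on certain states of $t$, among them the B\"uchi states that
address $A_t^h$. This closes a small winning region of player~1. The
leaves in $Z_t^h$, if they are off, keep the other majority states of $t$
off. A query to a majority state is very unlikely to reveal either
exception. So the only practical way to learn about $t$ is to try $y_t$ on
one leaf after another.

It remains to keep the leaves in $Z_t^h$ off, although all stations share
the network. The earlier stations do no harm, because they have lost the
B\"uchi states that would send their words there. The later stations are
blocked by a network of $q$-states. Station $t$ controls this network
through non-B\"uchi states, and this closes a small region of player~2.

\medskip\noindent{\bf States.}
There are two sinks $\top$ and $\bot$, each with only a self-loop. A node
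$(u,\lambda)$ of level $i$ has the following states:
\begin{itemize}
\item a \emph{data state} $p(u,\lambda,x)$ for every $x\in D$;
\item two \emph{address states} $p(u,\lambda,x)$ and $q(u,\lambda,x)$ for
every address label $x$ of level~$i$;
\item if $i\ge1$, a \emph{return state} $g(u,\lambda)$, which is called a
\emph{leaf} if $i=h$.
\end{itemize}
The data states of level~0 are not new states: $p(t,x)$ stands for $\top$
if $x\in y_t$, and for $\bot$ if $x\in D\setminus y_t$. Each station $t$
also has states $o(t,a)$ and $z(t,a)$ for $a\in\set{0,1}$. The B\"uchi
states are $\top$ and the address states $p(t,\ad{k,c})$ of level~0. The
start state is $s_0=z(r-1,1)$.

\medskip\noindent{\bf Public rules.}
These rules do not depend on the secrets. Let $(u,\lambda c)$ be a node of
level $i\ge1$, where $c\in[\delta]$ is the last letter of its string. With
$v$ and $v'$ ranging over the children of $u$, its $p$-states and
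$q$-states have the rules
\begin{align}
p(u,\lambda c,x):&\quad
\bigvee_{v}\Big(p(v,\lambda,x)\wedge p(v,\lambda,\ad{i,c})\wedge
\bigwedge_{v'<v}q(v',\lambda,\ad{i,c})\Big),\label{eq:p}\\
q(u,\lambda c,x):&\quad
\bigwedge_{v}\Big(q(v,\lambda,x)\vee q(v,\lambda,\ad{i,c})\Big).
\label{eq:q}
\end{align}
The $z$-states compute a parity. With $z(-1,0)=\top$ and $z(-1,1)=\bot$,
their rules are
\begin{equation}\label{eq:z}
z(t,a):\quad \big(z(t-1,0)\wedge o(t,a)\big)\vee
\big(z(t-1,1)\wedge o(t,1-a)\big).
\end{equation}

\medskip\noindent{\bf Secret rules.}
The successors of a leaf $g(u,\lambda)$ are the data states
$p(u,\lambda,x)$, which we identify with their labels $x\in D$. The leaf
accepts every $X\subseteq D$ with $|X|>d$. If $\lambda\in A_t^h$ for some
$t$, then it also accepts $y_t$. It accepts no other set.

All remaining states are called \emph{majority states}. They are the
return states of the levels $1,\ldots,h-1$, the address states of
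level~0, and the $o$-states. A majority state of the node $(u,\lambda)$
has the $\delta$ successors $g(u',\lambda c)$, where $c\in[\delta]$ and
$u'$ is the block of the next level that contains $u$. We identify these
successors with $[\delta]$. For $X\subseteq[\delta]$ and $d$-element sets
$A,Z$, define
\begin{gather*}
\maj(X)=\big[\,|X|>\delta/2\,\big],\\
\maj^{+A}(X)=\maj(X)\vee[A\subseteq X],\qquad
\maj^{-Z}(X)=\maj(X)\wedge[Z\cap X\ne\emptyset],
\end{gather*}
where brackets around a statement denote its truth value. All three
functions are rules. A return state $g(u,\lambda)$ of level $i<h$ has the
rule
\[
\begin{cases}
\maj^{+A_{t,i+1}} & \text{if $\lambda\in A_t^i$ for some $t\in u$,}\\
\maj^{-Z_{t,i+1}} & \text{if $\lambda\in Z_t^i$ for some $t\in u$,}\\
\maj & \text{otherwise.}
\end{cases}
\]
By compatibility this is well defined. At station $t$, the rule
$\maj^{+A_{t,1}}$ is given to
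\[
p(t,\ad{k,c})\text{ for }c\in A_{t,k},\qquad
q(t,\ad{k,c})\text{ for }c\notin Z_{t,k},\qquad
o(t,\beta_t).
\]
The other majority states of $t$ have the rule $\maj^{-Z_{t,1}}$.

\begin{lemma}\label{lem:size}
The graph has at most $6h\delta^{h+1}$ states, outdegree at most $\delta$,
and $rh\delta+1$ B\"uchi states.
\end{lemma}
\begin{proof}
There are at most $\sum_{i=0}^h w^{h-i}\delta^i\le2\delta^h$ nodes. Each
has at most $2h\delta+2d+4\le3h\delta-2$ states, which leaves room for the
sinks. The outdegree is at most $\max\set{3w,4,2d,\delta}=\delta$. Each
station has $h\delta$ B\"uchi states. \eop
\end{proof}

\subsection{The winner}

\noindent{\bf Correctness arguments.}
We give a ranking for each player. Let $(u,\lambda)$ be a node of level
$i$, and let $x=\ad{k,c}$ be an address label of level $i$. Call the
triple $(u,\lambda,x)$ \emph{$A$-marked} if some $t\in u$ has
$\lambda\in A_t^i$ and $c\in A_{t,k}$. Define \emph{$Z$-marked} triples in
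the same way. For a node $(v,\lambda)$ of level $i-1$ the definition gives
\begin{equation}\label{eq:mark}
(v,\lambda,\ad{i,c})\text{ is $A$-marked}\quad\text{iff}\quad
\lambda c\in A_t^i\text{ for some }t\in v,
\end{equation}
and likewise for $Z$. The next lemma says that the addresses of different
stations do not mix.

\begin{lemma}\label{lem:route}
Let $(u,\lambda c)$ be a node of level $i\ge1$, let $v$ be a child of $u$,
and let $x$ be an address label of level $i$. If both $(v,\lambda,x)$ and
$(v,\lambda,\ad{i,c})$ are $A$-marked, then so is $(u,\lambda c,x)$. The
same holds for $Z$.
\end{lemma}
\begin{proof}
At most one station $t\in v$ has $\lambda\in A_t^{i-1}$. For $i=1$ this
holds because $v$ is a singleton, and for $i>1$ by compatibility. So both
marks are due to the same station $t$. Then $\lambda c\in A_t^i$, and $t$
marks $(u,\lambda c,x)$. The proof for $Z$ is identical. \eop
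\end{proof}

\begin{lemma}\label{lem:one}
For all stations $t$ and all $c\in A_{t,1}$, we have $g(u_1(t),c)\in W_1$.
\end{lemma}
\begin{proof}
Let $U$ consist of $\top$ and the following states, where $i$ always
denotes the level. Ranks are compared lexicographically, and $\top$ has
the least rank.
\begin{itemize}
\item[(a)] The states $p(u_i(t),\lambda,x)$ with $\lambda\in A_t^i$, where
either $x\in y_t$, or $x=\ad{k,c}$ with $c\in A_{t,k}$. Their rank is
$(t,i)$.
\item[(b)] The states $g(u_i(t),\lambda)$ with $\lambda\in A_t^i$. Their
rank is $(t,2h+1-i)$.
\item[(c)] The states $q(u,\lambda,x)$ such that $(u,\lambda,x)$ is not
$Z$-marked. Their rank is $(\max u,\,2h+1+i)$.
\end{itemize}
In (a) and (b) the node determines $t$, by compatibility. We verify the
hypothesis of Proposition~\ref{prop:rank}(1). It is trivial for $\top$.

\smallskip\noindent{\em Level 0.}
An address state of station $t$ that lies in $U$ has the rule
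$\maj^{+A_{t,1}}$. So it accepts $\set{g(u_1(t),c)\mid c\in A_{t,1}}$, a
set of states of type~(b) and rank $(t,2h)$. If the address state is of
type~(a), it is a B\"uchi state. If it is of type~(c), it has the larger
rank $(t,2h+1)$.

\smallskip\noindent{\em Type (a), level $i\ge1$.}
Let the state be $p(u,\lambda c,x)$ with $u=u_i(t)$ and
$\lambda c\in A_t^i$. Take the term of~\eqref{eq:p} for $v=u_{i-1}(t)$.
Its two $p$-states lie in $U$ and have rank at most $(t,i-1)$. Let $v'<v$.
By compatibility $\lambda c$ lies in no box $Z_{t'}^i$ with $t'\in v'$. So
by~\eqref{eq:mark} the state $q(v',\lambda,\ad{i,c})$ is of type~(c). Its
rank is smaller than $(t,i)$ because $\max v'<t$.

\smallskip\noindent{\em Type (b).}
If $i<h$, the rule is $\maj^{+A_{t,i+1}}$. It accepts the set of states
$g(u_{i+1}(t),\lambda c)$ with $c\in A_{t,i+1}$, which are of type~(b) and
have rank $(t,2h-i)$. If $i=h$, the state is a leaf of rank $(t,h+1)$ that
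accepts $y_t$. The corresponding data states are of type~(a) and have rank
$(t,h)$.

\smallskip\noindent{\em Type (c), level $i\ge1$.}
By Lemma~\ref{lem:route} every clause of~\eqref{eq:q} contains a state of
type~(c). The rule accepts the set of these states. Their ranks are
smaller, since their level is $i-1$ and $\max v\le\max u$.

\smallskip
Hence $U\subseteq W_1$, and $U$ contains the states in question. \eop
\end{proof}

\begin{lemma}\label{lem:two}
For all stations $t$ and all $c\in Z_{t,1}$, we have
$g(u_1(t),c)\notin W_1$.
\end{lemma}
\begin{proof}
Let $U$ consist of $\bot$, with rank $-1$, and of the following states.
\begin{itemize}
\item[(a)] The address states $p(u,\lambda,x)$ such that $(u,\lambda,x)$
is not $A$-marked. Their rank is $\max u+1/2$.
\item[(b)] The states $q(u_i(t),\lambda,\ad{k,c})$ with $\lambda\in Z_t^i$
and $c\in Z_{t,k}$.
\item[(c)] The states $g(u_i(t),\lambda)$ with $\lambda\in Z_t^i$.
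\item[(d)] The data states $p(u_i(t),\lambda,x)$ with $i\ge1$,
$\lambda\in Z_t^i$ and $x\notin y_t$.
\end{itemize}
The states in (b), (c) and (d) have rank $t$; again the node determines
$t$. We verify the hypothesis of Proposition~\ref{prop:rank}(2). It is
trivial for $\bot$. The only B\"uchi states in $U$ are those of type~(a)
and level~0.

\smallskip\noindent{\em Level 0.}
An address state of station $t$ that lies in $U$ has the rule
$\maj^{-Z_{t,1}}$. So every accepted set contains a state of type~(c) and
rank $t$. The address state itself has rank $t+1/2$ if it is a B\"uchi
state, and rank $t$ otherwise.

\smallskip\noindent{\em Type (a), level $i\ge1$.}
By Lemma~\ref{lem:route} the term of~\eqref{eq:p} for a child $v$ contains
a state of type~(a). Its rank is $\max v+1/2\le\max u+1/2$.

\smallskip\noindent{\em Type (b), level $i\ge1$.}
Both states in the clause of~\eqref{eq:q} for $v=u_{i-1}(t)$ are of
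type~(b) and have rank $t$. Every accepted set contains one of them.

\smallskip\noindent{\em Type (c).}
If $i<h$, the rule is $\maj^{-Z_{t,i+1}}$, so every accepted set contains
a state of type~(c) and rank $t$. If $i=h$, then by compatibility
$\lambda$ lies in no box $A_{t'}^h$. So the leaf accepts only sets of more
than $d$ labels. Each of them contains a label outside $y_t$, that is, a
state of type~(d) and rank $t$.

\smallskip\noindent{\em Type (d).}
Let the state be $p(u,\lambda c,x)$ with $u=u_i(t)$ and
$\lambda c\in Z_t^i$, and let $v_0=u_{i-1}(t)$. For every child $v$ of $u$
we find a state of $U$ of rank at most $t$ in the term of~\eqref{eq:p}
for~$v$.
\begin{itemize}
\item If $v=v_0$, take $p(v_0,\lambda,x)$. It is $\bot$ if $i=1$, and
otherwise it is of type~(d) and has rank $t$.
\item If $v>v_0$, take $q(v_0,\lambda,\ad{i,c})$. It is of type~(b) and
has rank $t$.
\item If $v<v_0$, take $p(v,\lambda,\ad{i,c})$. By compatibility
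$\lambda c$ lies in no box $A_{t'}^i$ with $t'\in v$. So
by~\eqref{eq:mark} this state is of type~(a), and its rank is
$\max v+1/2<t$.
\end{itemize}
Hence $U\cap W_1=\emptyset$, and $U$ contains the states in question. \eop
\end{proof}

\begin{theorem}[Winner of the hard games]\label{thm:winner}
For every compatible choice of secrets, $s_0\in W_1$ iff
$\beta_0\oplus\cdots\oplus\beta_{r-1}=1$.
\end{theorem}
\begin{proof}
The state $o(t,\beta_t)$ has the rule $\maj^{+A_{t,1}}$, so it is in $W_1$
by Lemma~\ref{lem:one} and~\eqref{eq:step}. The state $o(t,1-\beta_t)$ has
the rule $\maj^{-Z_{t,1}}$, so it is not in $W_1$ by Lemma~\ref{lem:two}
and~\eqref{eq:step}. By induction on $t$, using~\eqref{eq:step}
and~\eqref{eq:z}, we get $z(t,a)\in W_1$ iff
$a=\beta_0\oplus\cdots\oplus\beta_t$. \eop
\end{proof}

\section{Lower Bound for B\"uchi Games}

We show that an algorithm must carry out a separate search of the leaves
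for each station. Let $G$ be the game defined by a uniformly random
compatible choice of secrets. The bits $\beta_t$ are then uniform, and
independent of each other and of the sets. Fix a deterministic algorithm
that makes at most $Q$ queries on every input and errs on $G$ with
probability at most $1/3$.

\medskip\noindent{\bf Notation.}
Let $G_t$ be obtained from $G$ by erasing the secret of station $t$. That
is, the majority states of $t$, and the states $g(u_i(t),\lambda)$ with
$1\le i<h$ and $\lambda\in A_t^i\cup Z_t^i$, get the rule $\maj$, and the
leaves in $A_t^h$ no longer accept $y_t$. By compatibility, $G_t$ is
determined by the secrets of the other stations.

A \emph{$t$-probe} is a query of a leaf with the set $y_t$. It
\emph{exposes} $t$ if the string of the leaf is in $A_t^h$. A query of a
majority state with a set $X\subseteq[\delta]$ \emph{exposes} $t$ if, for
some $k\in[h]$,
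\[
\big(|X|\le\delta/2\text{ and }A_{t,k}\subseteq X\big)
\quad\text{or}\quad
\big(|X|>\delta/2\text{ and }Z_{t,k}\cap X=\emptyset\big).
\]
No other query exposes $t$. By the definition of the secret rules, a query
that does not expose $t$ has the same answer in $G$ and in $G_t$. So the
runs on $G$ and on $G_t$ make the same queries, up to and including the
first one that exposes $t$.

\medskip\noindent{\bf Query analysis.}
We first show that each station must be exposed with constant probability,
and then that this takes many probes.

\begin{lemma}\label{lem:must}
For each station $t$, the run on $G_t$ contains a query that exposes $t$
with probability at least $1/3$.
\end{lemma}
\begin{proof}
Let $\eta$ be this probability. The event does not depend on $\beta_t$.
Fix all secrets except $\beta_t$ so that it fails. Then for both values of
$\beta_t$ the run on $G$ equals the run on $G_t$. By
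Theorem~\ref{thm:winner} the output is wrong for one of the two values.
Thus $(1-\eta)/2\le1/3$. \eop
\end{proof}

\begin{lemma}\label{lem:rare}
Condition on the secrets of all stations other than $t$. A fixed query of
a majority state exposes $t$ with probability at most $2h\cdot2^{-d}$. A
fixed $t$-probe exposes $t$ with probability at most $2(d/\delta)^h$.
\end{lemma}
\begin{proof}
Suppose first that the sets of $t$ are independent and uniform. A random
$d$-element subset of $[\delta]$ lies inside a given set of size at most
$\delta/2$ with probability at most $2^{-d}$. Apply this to $X$ and the
sets $A_{t,k}$ if $|X|\le\delta/2$, and to $[\delta]\setminus X$ and the
sets $Z_{t,k}$ otherwise. This gives the bound $h\cdot2^{-d}$. A given
string is in $A_t^h$ with probability $(d/\delta)^h$.

The actual distribution is this one conditioned on compatibility. By
Lemma~\ref{lem:compat} the conditioning at most doubles each
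probability. \eop
\end{proof}

\begin{lemma}\label{lem:probes}
If $Q\le2^d/(24h)$, then for each station $t$ the expected number of
$t$-probes in the run on $G$ is at least $(\delta/d)^h/144$.
\end{lemma}
\begin{proof}
Let $\kappa=\lfloor(\delta/d)^h/24\rfloor$. Call the run on $G_t$
\emph{lucky} if $t$ is exposed by one of its queries of majority states,
or by one of its first $\kappa$ $t$-probes. Given the other secrets, this
run is a fixed sequence of at most $Q$ queries. By Lemma~\ref{lem:rare} it
is lucky with probability at most
\[
2hQ\cdot2^{-d}+2\kappa(d/\delta)^h\le 1/12+1/12=1/6 .
\]
So by Lemma~\ref{lem:must}, with probability at least $1/6$ the run
exposes $t$ without being lucky. In that case its first exposing query is
a $t$-probe, and at least $\kappa$ other $t$-probes come before it. The
run on $G$ then makes at least $\kappa+1>(\delta/d)^h/24$ $t$-probes
as well. \eop
\end{proof}

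\begin{lemma}\label{lem:family}
Under~\eqref{eq:param}, every randomized algorithm that decides whether
$s_0\in W_1$ for the games of Section~4 makes at least
\[
\min\Big\{\frac{2^d}{24h},\ \frac{r}{144}\Big(\frac{\delta}{d}\Big)^h\Big\}
\]
queries on one of them.
\end{lemma}
\begin{proof}
Suppose that it makes at most $Q\le2^d/(24h)$ queries on these games. We
stop it after $Q$ queries on all other inputs. By averaging~\cite{Yao77}
we can fix its random choices so that it errs on $G$ with probability at
most $1/3$. The words $y_t$ are distinct, so a query is a $t$-probe for at
most one $t$. Summing Lemma~\ref{lem:probes} over the stations gives
$Q\ge r(\delta/d)^h/144$. \eop
\end{proof}

It remains to choose the parameters.

\begin{theorem}[Black-box lower bound]\label{thm:main}
Let $n$ be sufficiently large, and let $\delta$ and $b$ be integers with
$(\log n)^3\le\delta\le n^{1/3}$ and $\delta^2\le b\le n$. There is a
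graph with at most $n$ states and outdegree at most $\delta$, together
with at most $b$ B\"uchi states and a start state $s_0$, such that the
following holds. Every randomized algorithm that is given query access to
monotone rules on this graph, and decides whether $s_0\in W_1$ with error
at most $1/3$, makes at least
\[
b\cdot n^{1-4\log\log n/\log\delta}\,/\,\delta^5
\]
queries in the worst case.
\end{theorem}
\begin{proof}
Let $h$ be the largest integer with $6h\delta^{h+1}\le n$, and put
\[
d=\lceil3\log n\rceil,\qquad
w=\Big\lfloor\frac{\delta}{9d^2}\Big\rfloor,\qquad
r=\min\Big\{w^h,\Big\lfloor\frac{b-1}{h\delta}\Big\rfloor\Big\}.
\]
For large $n$ we have $h\ge1$, $h+1\le\log n/\log\delta$, $w\ge2$, and
$1\le r\le n\le2^d$. So~\eqref{eq:param} holds, and by
Lemma~\ref{lem:size} the graph of Section~4 obeys the three size bounds.

By the maximality of $h$ we have $\delta^h\ge n/(6\delta^2\log n)$.
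Moreover $w\ge\delta/(18d^2)$ and
$\lfloor(b-1)/(h\delta)\rfloor\ge b/(4h\delta)$. Since $b\le n$, it
follows that
\[
r\ge\frac{b}{6\delta^2\log n\cdot(18d^2)^h},
\qquad\text{and so}\qquad
\frac{r}{144}\Big(\frac{\delta}{d}\Big)^h\ge
\frac{b\cdot n}{5184\,\delta^4(\log n)^2\,(18d^3)^h}.
\]
For large $n$ we have $5184(\log n)^2\le\delta$ and $18d^3\le(\log n)^4$.
The latter gives $(18d^3)^h\le n^{4\log\log n/\log\delta}$. Finally
$2^d/(24h)\ge n^3/(24\log n)\ge b\cdot n$. The theorem now follows from
Lemma~\ref{lem:family}. \eop
\end{proof}

\begin{corollary}\label{cor:main}
The following holds for randomized algorithms that decide the winner of
B\"uchi games with black-box monotone rules.
\begin{enumerate}
\item For every $0<\varepsilon<1$ and all large $n$, at least
$n^{2-\varepsilon}$ queries are needed on graphs with at most $n$ states
and outdegree at most $\lceil(\log n)^{5/\varepsilon}\rceil$.
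\item On graphs with at most $m$ edges, $O(m^2)$ queries suffice and
$m^2/2^{O(\sqrt{\log m\log\log m})}$ queries are needed. The lower bound
holds for outdegree $2^{O(\sqrt{\log m\log\log m})}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $b=n$. For
$\delta=\lceil(\log n)^{5/\varepsilon}\rceil$ the bound is at least
$n^{2-4\varepsilon/5}/\delta^5$, which exceeds $n^{2-\varepsilon}$ for
large $n$. For the second part take
$\delta=\lceil2^{\sqrt{\log m\log\log m}}\rceil$ and
$n=\lfloor m/\delta\rfloor$. The upper bound is
Theorem~\ref{thm:classical}. \eop
\end{proof}

\begin{remark}
The outdegree has to grow in such a result, because $n\cdot2^\delta$
queries reveal all rules. This is at most $n^{2-\varepsilon}$ when
$\delta\le(1-\varepsilon)\log n$. On the other hand, the result is robust
against stronger queries. An algorithm might ask for a minimal accepted
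subset of a given set, or for the value of a rule on ranks instead of
bits. Either is simulated by $O(\delta)$ of our queries.
\end{remark}

\begin{remark}
Every secret rule is a threshold function with at most one added term or
clause. So every rule of Section~4 is computed by an acyclic gadget of
$O(\delta^2)$ ordinary states of outdegree at most~2, and the hard games
expand to ordinary B\"uchi games with $O(n\cdot\delta^2)$ states. The
lower bound applies to every algorithm that uses these gadgets only by
asking who wins the reachability game from the entry of a gadget to a
given set of its exits. It does not apply to an algorithm that reads the
edges inside the gadgets, where the secrets may be in plain view. Whether
explicitly given B\"uchi games can be solved in time
$O(m^{2-\varepsilon})$ therefore remains open. By
Corollary~\ref{cor:main}, such an algorithm cannot treat even gadgets of
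polylogarithmic size as black boxes.
\end{remark}

\end{document}
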